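\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LOCC}{\mathsf{LOCC}}
\newcommand{\PPT}{\mathsf{PPT}}
\newcommand{\Sall}{\mathsf{S}_{\mathrm{all}}}
\newcommand{\Sprod}{\mathsf{S}_{\mathrm{prod}}}
\newcommand{\Sppt}{\mathsf{S}^{\PPT}_{\mathrm{prod}}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\swap}{SWAP}

\begin{document}

\title{Distributed estimation of arbitrary observables,\\ and how many copies an ebit can save}
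\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold copies of unknown states $\rho$ and $\sigma$. We show that, using only local operations and classical communication ($\LOCC$), they can estimate $\Tr[W(\rho\otimes\sigma)]$ to error $\eps$ from $\Oh(\sqrt d/\eps+1/\eps^2)$ copies for \emph{every} observable $W$ of norm at most one, where $d$ is the smaller local dimension. So no bounded observable is harder than the inner product.

We then ask by what factor $q$ shared ebits can reduce the sample complexity of an arbitrary two-party decision problem. For the inner product, Arunachalam and Schatzki showed that the factor is $\Oh(2^{q/2})$. In general it depends on the number $c$ of classical bits sent back by the party who gives the answer. On product inputs the largest factor is $\Theta(2^{(q+c)/2})$ for all $c\le q$. On arbitrary bipartite inputs it is $\Theta(2^{q+\min\{q,c\}})$ for all $c$. In particular, the $4^q$ overhead of quasiprobability simulation is optimal among all $\LOCC$ protocols, already for separable inputs. For product inputs and $c>q$ we prove that the factor is $\Theta(2^q)$ when the unassisted parties may use PPT measurements. The corresponding upper bound for $\LOCC$ remains open.
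\end{abstract}

\section{Introduction}

The swap test~\cite{BCWW} compares two unknown quantum states using a constant number of copies, but it needs both states in the same place. Anshu, Landau and Liu~\cite{ALL} determined the price of keeping them apart. If Alice holds copies of a $d$-dimensional state $\rho$, Bob holds copies of $\sigma$, and they are limited to local operations and classical communication ($\LOCC$), then estimating $\Tr[\rho\sigma]$ to error $\eps$ takes $\Theta(\sqrt d/\eps+1/\eps^2)$ copies.

Arunachalam and Schatzki~\cite{AS} extended this in two directions. They bounded the cost of estimating $|\langle\phi|M|\psi\rangle|^2$ in terms of a norm of $M$. They also showed that $q$ shared ebits reduce the cost of the inner product by a factor of at most $\Oh(2^{q/2})$, and gave a protocol with $\Theta(q)$ qubits of communication that essentially achieves this. Both protocols rely on the special form of the swap operator. This leaves two questions.
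\begin{enumerate}
\item Is the $\sqrt d$ scaling peculiar to the swap operator? For a general observable $W$, measuring a classical shadow of each copy of $\rho$ gives an estimate of $\Tr[W(\rho\otimes\sigma)]$ from $\Oh(d/\eps^2)$ copies. Whether the features of the inner product extend to other tasks was asked in~\cite{ALL}, and the estimation of $\Tr[W(\rho\otimes\sigma)]$ was proposed in~\cite[Section 1.2]{GHYZ}.
\item Is a factor $\sqrt2$ per ebit the general exchange rate between entanglement and copies? The robustness of entanglement~\cite{VT}, which is the tool behind the lower bound of~\cite{AS}, only limits the rate to $4$ per ebit for a general task.
\end{enumerate}

\subsection{Results}

Our first result is that the bound of~\cite{ALL} holds for every observable, and that only the smaller of the two systems matters.

\begin{theorem}\label{thm:obs}
Let $W$ be Hermitian on $\C^{d_A}\otimes\C^{d_B}$ with $\|W\|\le1$, let $d=\min\{d_A,d_B\}$, and let $0<\eps<1$. There is a three-message $\LOCC$ protocol that, for all states $\rho$ and $\sigma$, estimates $\Tr[W(\rho\otimes\sigma)]$ to error $\eps$ with probability at least $2/3$ from
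\[
\Oh\big(\sqrt d/\eps+1/\eps^2\big)
\]
copies of each. One may replace $d$ by $\|\Tr_A[W^2]\|$.
\end{theorem}

By~\cite{ALL}, the swap operator shows that this is optimal in both $d$ and $\eps$. The protocol uses a collective measurement in one laboratory, and we make no claim about its running time.

For the second question we consider all two-party decision problems. The parties receive copies of a bipartite state and must decide which of two known sets contains it. We call it a \emph{product problem} if all promised states have the form $\rho\otimes\sigma$, as in~\cite{ALL,AS}. In a \emph{$(q,c)$-protocol} the parties share $q$ ebits in total and talk classically for any number of rounds. Alice's messages are unrestricted, while Bob, who gives the answer, sends at most $c$ bits of \emph{feedback}. Thus $c=0$ means a one-way message of $q$ qubits and any number of classical bits, and $c=\infty$ is the model of~\cite{AS}.

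The \emph{saving} on a problem is its sample complexity under unrestricted $\LOCC$, divided by its sample complexity under $(q,c)$-protocols. Let $\Sall(q,c)$ be the supremum of the saving over all problems in all dimensions, and let $\Sprod(q,c)$ be the supremum over product problems. Define $\Sppt(q,c)$ in the same way, with positive partial transpose ($\PPT$) measurements replacing $\LOCC$ in the numerator.

\begin{theorem}\label{thm:main}
The following hold for all integers $q\ge0$ and all $c\in\{0,1,\dots,\infty\}$, with universal constants.
\begin{enumerate}
\item[(i)] If $c\le q$, then $\Sprod(q,c)=\Theta\big(2^{(q+c)/2}\big)$.
\item[(ii)] $\Sall(q,c)=\Theta\big(2^{q+\min\{q,c\}}\big)$. The lower bound is attained by a pair of separable states.
\item[(iii)] $\Sppt(q,c)=\Theta\big(2^{(q+\min\{q,c\})/2}\big)$.
\end{enumerate}
For $c>q$, $\Sprod(q,c)$ is $\Omega(2^q)$ and $\Oh(\min\{2^c,4^q\})$.
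\end{theorem}

The main cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
largest saving & $c=0$ & $c=q$ & $c=\infty$\\\hline
product inputs & $\Theta(2^{q/2})$ & $\Theta(2^q)$ & $\Theta(2^q)$ relative to $\PPT$\\
arbitrary inputs & $\Theta(2^q)$ & $\Theta(4^q)$ & $\Theta(4^q)$
\end{tabular}
\end{center}

So the rate found in~\cite{AS} bounds every one-way protocol on product inputs. If a product problem needs $L$ copies under $\LOCC$, then it needs $\Omega(L/2^{q/2})$ copies with a one-way message of $q$ qubits. With feedback the rate can be exceeded: $q$ classical bits sent backwards square the largest possible saving. Part (ii) shows that the quasiprobability overhead $4^q$ cannot be improved by any other use of $\LOCC$, however collective or adaptive.

The upper bound behind part (iii) applies to any shared state $\chi$, with $2^q$ replaced by the trace norm of its partial transpose (Theorem~\ref{thm:neg}). Our lower bound argument also removes the $\sqrt\eps$ gap that~\cite{AS} left for $|\langle\phi|M|\psi\rangle|^2$, up to a constant factor in the truncation threshold (Corollary~\ref{cor:gdipe}).

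\paragraph{Proof sketch.}
Suppose Alice sends $N$ classical shadows of $\rho$, and Bob measures the observable they induce on $N$ copies of $\sigma$. His own noise contributes variance $\Oh(1/N+d/N^2)$. The shadows contribute about $\|H\|_2^2/N$, where $H=\Tr_B[W(\id\otimes\sigma)]$, and this can be $d/N$. However, Bob can first learn $H$ to squared Hilbert--Schmidt error $\Oh(d/N)$, whatever the dimension of his system. Alice then measures his estimate directly, and the shadows are needed only for the remainder. Their contribution falls to $\Oh(d/N^2)$. To simulate a $(q,c)$-protocol, Alice guesses the feedback and we apply the same estimator.

For the matching examples, we interfere a particle that is in superposition between the two laboratories and has $2^{q+c}$ internal states. If Alice has the particle, she teleports $q$ of its qubits to Bob. If Bob has it, he teleports the other $c$ qubits to Alice. The two branches never occur together, so they can use the \emph{same} $q$ ebits, and this can be done without revealing the branch.

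For part (iii), we couple each of $N$ copies of $\rho$ weakly to each of $N$ copies of $\sigma$, in the order of a square grid. The partial transpose of such a grid is again a grid, which lets us bound its norm one gate at a time.

\subsection{Related works and open questions}

Gong, Haferkamp, Ye and Zhang~\cite{GHYZ} study the inner product with a bounded quantum message per copy. Doosti, Sweke and Wadhwa~\cite{DSW} study state certification under communication constraints. The recent preprint~\cite{Readout} finds savings from classical feedback in distributed readout, and proves $\LOCC$ lower bounds for separable inputs. Our concern is the largest saving over all problems, for a fixed total number of ebits.

Replacing entanglement by extra samples is the subject of circuit cutting~\cite{PHOW,PS}, where optimality usually refers to the norm of a quasiprobability decomposition. Harrow and Lowe~\cite{HL} stress that this does not give a lower bound on samples. For cutting $q$ wires by measure-and-prepare channels, they prove a tight $\Theta(2^q)$ bound for output probabilities. In our model the inputs are unknown states, and the lower bounds hold against all $\PPT$ measurements.

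Several ingredients come from earlier work. We use the classical shadows of~\cite{HKP}. The mean square error bound for the pretty good measurement is due to Mishra, Lami and Wilde~\cite{MLW}, in the spirit of Barnum and Knill~\cite{BK}. It has been used for shadow tomography in~\cite{JHL}; see also~\cite{GPSTW}. Subtracting a first-order estimate is a standard statistical device, and its closest use that we know is the classical debiasing protocol of Gopalan, Meka, Raghavendra, Singhal and Wigderson~\cite{GMRSW}. Our hard instances are variants of the states with a reference component in~\cite{ALL}, and we analyze them by partial transposition as in data hiding~\cite{DLT}. Entanglement-assisted interference of a delocalized particle comes from quantum telescopy~\cite{GJC,KBDL}, and communication in a superposition of directions appears in~\cite{GFAB,DD}.

\paragraph{An open question.}
We have not determined $\Sprod(q,c)$ when $c$ is much larger than $q$. Is $\Sprod(q,\infty)=\Theta(2^q)$? By Theorem~\ref{thm:main}(iii), a counterexample would need an $\LOCC$ lower bound that fails for $\PPT$ measurements.

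\section{Preliminaries}

\subsection{States, measurements and protocols}

All systems are finite dimensional. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\psi$ for $\ketbra\psi\psi$. The superscript $\Gamma$ denotes transposition of all of Bob's systems. A measurement with outcomes $\pm1$ has effects $(\id\pm X)/2$ for a Hermitian $X$ with $\|X\|\le1$. It is $\PPT$ if also $\|X^\Gamma\|\le1$. Every $\LOCC$ measurement is $\PPT$, and so is a majority vote of $\PPT$ measurements on disjoint sets of copies. We use the Kadison--Schwarz inequality $\mathcal{N}(X)^2\preceq\mathcal{N}(X^2)$, for $X$ Hermitian and $\mathcal N$ unital and completely positive.

Throughout, $Q=2^q$. A set of $q$ ebits is the state $\ket\Phi=Q^{-1/2}\sum_r\ket{r}\ket{r}$ on registers $R_AR_B$.

\begin{definition}[$(q,c)$-protocol]
A $(q,c)$-protocol is a finite $\LOCC$ protocol applied to the input together with $\Phi$. The transcript so far determines who speaks next. Each message of Bob is a single bit, and he speaks at most $c$ times. At the end he makes a measurement and outputs its result.
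\end{definition}

Shared randomness is available, since Alice can generate and send it. A \emph{problem} $\Pi$ is a pair of disjoint nonempty sets $\Pi_+,\Pi_-$ of states on $AB$. A protocol solves it with $k$ copies if, on input $\omega^{\otimes k}$ with $\omega\in\Pi_s$, it outputs $s$ with probability at least $2/3$. Equivalently, $s$ times its mean output is at least $1/3$. The least such $k$ is denoted by $k_{q,c}(\Pi)$, $k_\LOCC(\Pi)$ or $k_\PPT(\Pi)$, according to the model. The suprema in Theorem~\ref{thm:main} range over problems with $k_{q,c}(\Pi)<\infty$.

\subsection{Subroutines}

Let $S$ have dimension $D$. A \emph{shadow} of $S$ is the outcome $u$ of the POVM $\{D\ketbra uu\,du\}$, where $du$ is the Haar measure. Only three moments of this measure will be used, so a finite weighted $3$-design serves equally well. Put $\hat u=(D+1)\ketbra uu-\id$. For an operator $W$ on $SB$, put $W[u]=\Tr_S[W(\hat u\otimes\id)]$. We need an operator version of the variance bound in~\cite{HKP}.

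\begin{lemma}\label{lem:shadow}
For Hermitian $W$ on $SB$,
\[
D\int\ketbra uu\otimes W[u]\,du=W,\qquad
D\int\ketbra uu\otimes W[u]^2\,du\preceq W^2+2\,\id\otimes\Tr_S[W^2].
\]
In particular, for a shadow of $\rho$ and Hermitian $H$ on $S$, the variable $\Tr[H\hat u]$ has mean $\Tr[H\rho]$ and second moment at most $3\|H\|_2^2$.
\end{lemma}

\begin{proof}
Write $W=\id\otimes B_0+W_0$ with $W_0=\sum_{\alpha\ge1} G_\alpha\otimes B_\alpha$, where the $G_\alpha$ are traceless, Hermitian and orthonormal. Then $W[u]=B_0+\sum_\alpha g_\alpha B_\alpha$, where $g_\alpha=(D+1)\bra uG_\alpha\ket u$. The Haar moments give
\[
D\!\int\!\ketbra uu\,du=\id,\quad
D\!\int\! g_\alpha\ketbra uu\,du=G_\alpha,\quad
D\!\int\! g_\alpha g_\beta\ketbra uu\,du=\tfrac{D+1}{D+2}\big(\delta_{\alpha\beta}\id+G_\alpha G_\beta+G_\beta G_\alpha\big).
\]
The first claim follows. Let $\Sigma=\sum_{\alpha\ge1} B_\alpha^2$ and $R=\sum_{\alpha,\beta\ge1}G_\beta G_\alpha\otimes B_\alpha B_\beta$. The second integral equals
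\[
W^2-W_0^2+\tfrac{D+1}{D+2}\big(\id\otimes\Sigma+W_0^2+R\big).
\]
The bracket is a positive multiple of $\int\ketbra uu\otimes W_0[u]^2du\succeq0$, so the integral is at most $W^2+\id\otimes\Sigma+R$.

Let $P=(\sum_\alpha G_\alpha^\top\otimes B_\alpha)^2\succeq0$. Transposing $P$ on $S$ gives $R$, and $\Tr_SP=\Sigma$. The map $X\mapsto\Tr[X]\id-X^\top$ is completely positive, because its Choi matrix is $\id-\swap$. Applying it to the $S$ part of $P$ gives $R\preceq\id\otimes\Sigma$. Finally, $\Sigma\preceq\Sigma+DB_0^2=\Tr_S[W^2]$. The last sentence of the lemma is the case of trivial $B$.
\end{proof}

The second subroutine estimates any family of observables at once, with total mean square error as if they commuted, up to a factor $2$. It follows from the bound of~\cite{MLW} and a minimax argument (compare~\cite{JHL}). We include a proof because we need the dependence on the state.

\begin{lemma}\label{lem:pgm}
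Let $B_1,\dots,B_m$ be Hermitian and let $N\ge1$. There is a measurement on $N$ copies, with outcome $\hat b\in\mathbb R^m$, such that for every state $\sigma$,
\[
\E\sum_\alpha\big(\hat b_\alpha-\Tr[B_\alpha\sigma]\big)^2\le\frac2N\sum_\alpha\Tr[B_\alpha^2\sigma].
\]
\end{lemma}

\begin{proof}
First fix a finitely supported prior $\{p_j,\sigma_j\}$. Let $\tau_j=\sigma_j^{\otimes N}$ and $\tau=\sum_jp_j\tau_j$. Measure with the effects $p_{j'}\tau^{-1/2}\tau_{j'}\tau^{-1/2}$, completed arbitrarily outside the support of $\tau$. On outcome $j'$, output $(\Tr[B_\alpha\sigma_{j'}])_\alpha$. The joint distribution of the true index $j$ and the outcome $j'$ is symmetric.

Fix $\alpha$. Let $b_j=\Tr[B_\alpha\sigma_j]$ and $T=\sum_jp_jb_j\tau_j$, and let $X$ be the average of $B_\alpha$ over the $N$ copies. Expanding $\|\tau^{-1/4}T\tau^{-1/4}-\tau^{1/4}X\tau^{1/4}\|_2^2\ge0$ and using $\Tr[X\tau^{1/2}X\tau^{1/2}]\le\Tr[\tau X^2]$, we obtain
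\begin{align*}
\E(b_j-b_{j'})^2&=2\,\E b_j^2-2\,\Tr[T\tau^{-1/2}T\tau^{-1/2}]\\
&\le2\big(\E b_j^2-2\Tr[TX]+\Tr[\tau X^2]\big)
=2\,\E\,\Tr[\tau_j(X-b_j)^2]\le\frac2N\,\E\,\Tr[B_\alpha^2\sigma_j].
\end{align*}
Summing over $\alpha$ proves the inequality on average over the prior.

Now consider all finite measurements $\{E_\ell\}$ whose outputs $b^\ell$ lie in the compact set $\{(\Tr[B_\alpha\sigma])_\alpha:\sigma\text{ a state}\}$. The mean square error at any state is an affine function of the tuple $\sum_\ell(E_\ell,\,b^\ell E_\ell,\,\|b^\ell\|_2^2E_\ell)$. These tuples form a compact convex set, being an affine slice of the convex hull of a compact set in finite dimension. By the minimax theorem, for every finite set of states some tuple satisfies the inequality on that set. By compactness, one tuple satisfies it for all states.
\end{proof}

\section{Estimating Arbitrary Observables}

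We prove Theorem~\ref{thm:obs} in a form that allows Alice to preprocess her state. Let $\{\mathcal I_x\}$ be an instrument from $A$ to a system $S$, with finitely many outcomes $x$. For each $x$, let $W_x$ be Hermitian on $SB$. For a state $\omega$ on $AB$, put $\omega_x=(\mathcal I_x\otimes\mathrm{id})(\omega)$ and
\begin{equation}\label{eq:V}
f=\sum_x\Tr[W_x\omega_x],\qquad
V_1=\sum_x\Tr[W_x^2\omega_x],\qquad
V_2=\sum_x\Tr\big[(\id\otimes\Tr_S[W_x^2])\,\omega_x\big].
\end{equation}

\begin{theorem}\label{thm:est}
There are $\LOCC$ protocols, not depending on $\omega$, with the following guarantees.
\begin{enumerate}
\item[(a)] From one copy of any $\omega$, the first gives an unbiased estimate of $f$ with variance at most $V_1+2V_2$.
\item[(b)] If $\omega=\rho\otimes\sigma$, then from $N$ copies of $\rho$ and $2N$ copies of $\sigma$, and with three messages, the second gives an unbiased estimate of $f$ with variance at most
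\[
\frac{7V_1}{N}+\frac{24V_2}{N^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Take $S=A$ and the trivial instrument. Then $V_1\le1$ and $V_2\le\|\Tr_A[W^2]\|\le d_A$. Apply part (b) and Chebyshev's inequality. Exchanging the parties gives the bound with $d_B$.
\end{proof}

\subsection{The protocol}

For part (a), Alice applies the instrument, takes a shadow $u$ of $S$, and sends $(x,u)$. Bob measures the observable $W_x[u]$. Lemma~\ref{lem:shadow}, evaluated on $\omega_x$ and summed over $x$, gives the mean and the bound on the second moment.

For part (b), write $\mathcal I_x(\rho)=p_x\rho_x$ with $\rho_x$ a state, and define
\[
H_x=\Tr_B[W_x(\id\otimes\sigma)],\qquad\text{so that}\qquad f=\sum_xp_x\Tr[H_x\rho_x].
\]
Expand $W_x=\sum_\alpha G_\alpha\otimes B_{x,\alpha}$ in a full orthonormal basis of Hermitian operators on $S$. The coordinates of $H_x$ are $\Tr[B_{x,\alpha}\sigma]$, and $\sum_\alpha B_{x,\alpha}^2=\Tr_S[W_x^2]$. Hence, for any $x_1,\dots,x_N$, Lemma~\ref{lem:pgm} gives a single measurement on $\sigma^{\otimes N}$ that returns Hermitian operators $\hat H_1,\dots,\hat H_N$ with
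\begin{equation}\label{eq:H}
\E\sum_{i=1}^N\|\hat H_i-H_{x_i}\|_2^2\le\frac2N\sum_{i=1}^N\Tr\big[\sigma\,\Tr_S[W_{x_i}^2]\big].
\end{equation}
The protocol is given in Figure~\ref{fig:est}.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: Alice has $\rho^{\otimes N}$ and Bob has $\sigma^{\otimes2N}$.\\
\textbf{\emph{Output}}: An unbiased estimate of $f$.
\begin{enumerate}
\item Alice applies the instrument to each copy. She sends the outcomes $x_1,\dots,x_N$ and keeps the registers $S_1,\dots,S_N$.
\item Bob uses $N$ copies to obtain $\hat H_1,\dots,\hat H_N$ as in~\eqref{eq:H}, and sends them.
\item Alice picks a uniformly random subset $J\subseteq[N]$. For $i\notin J$ she measures the observable $\hat H_i$ on $S_i$, with result $y_i$. For $i\in J$ she takes a shadow $u_i$ of $S_i$. She sends $J$ and all results.
\item Bob measures $Y=\frac2N\sum_{i\in J}W_{x_i}[u_i]$ on each of his other $N$ copies. With $\bar y$ the average of these results, he outputs
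\[
w=\bar y+\frac2N\sum_{i\notin J}y_i-\frac2N\sum_{i\in J}\Tr[\hat H_i\hat u_i].
\]
\end{enumerate}
\end{tcolorbox}
\caption{Estimating $f$ on a product input by $\LOCC$.}\label{fig:est}
\end{figure}

\subsection{Mean and variance computation}

\begin{proof}[Proof of Theorem~\ref{thm:est}(b)]
Let $\Delta_i=H_{x_i}-\hat H_i$. Set $Z_i=2y_i$ for $i\notin J$, and $Z_i=2\Tr[\Delta_i\hat u_i]$ for $i\in J$. Since $\Tr[\sigma W_x[u]]=\Tr[H_x\hat u]$,
\begin{equation}\label{eq:split}
w=\big(\bar y-\Tr[\sigma Y]\big)+\frac1N\sum_{i=1}^NZ_i.
\end{equation}
The first term has mean zero conditional on Steps 1--3. So the two terms are uncorrelated, and we treat them separately.

\textbf{\emph{The first term.}} Its second moment is at most $\E\,\Tr[\sigma Y^2]/N$. Write $Y=\frac1N\sum_iY_i$, where $Y_i=2W_{x_i}[u_i]$ for $i\in J$ and $Y_i=0$ otherwise. The shadow measurements do not depend on Bob's message, so the $Y_i$ are independent and identically distributed. By Lemma~\ref{lem:shadow},
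\[
\E Y_1=\sum_xp_x\Tr_S[W_x(\rho_x\otimes\id)],\qquad \E\,\Tr[\sigma Y_1^2]\le2V_1+4V_2.
\]
Kadison--Schwarz gives $\Tr[\sigma(\E Y_1)^2]\le V_1$. Therefore
\begin{equation}\label{eq:first}
\E\big(\bar y-\Tr[\sigma Y]\big)^2\le\frac1N\Big(V_1+\frac{2V_1+4V_2}N\Big)\le\frac{3V_1}N+\frac{4V_2}{N^2}.
\end{equation}

\textbf{\emph{The second term.}} Condition on all the $x_i$ and $\hat H_i$. Because the input is a product, Bob's measurement has not affected Alice's registers, whose state is $\bigotimes_i\rho_{x_i}$. So the $Z_i$ are conditionally independent, with conditional means
\[
\Tr[\hat H_i\rho_{x_i}]+\Tr[\Delta_i\rho_{x_i}]=\Tr[H_{x_i}\rho_{x_i}]=:h_i.
\]
The $h_i$ are independent with mean $f$, so $w$ is unbiased. Moreover,
\[
\Var\Big(\frac1N\sum_iZ_i\Big)=\frac1{N^2}\sum_i\big(\E Z_i^2-\E h_i^2+\Var(h_i)\big)\le\frac1{N^2}\sum_i\E Z_i^2.
\]
By Lemma~\ref{lem:shadow} and $\hat H_i^2\preceq2H_{x_i}^2+2\Delta_i^2$, the conditional second moment of $Z_i$ is at most
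\[
2\Tr[\rho_{x_i}\hat H_i^2]+6\|\Delta_i\|_2^2\le4\Tr[\rho_{x_i}H_{x_i}^2]+10\|\Delta_i\|_2^2.
\]
Kadison--Schwarz gives $\E\,\Tr[\rho_{x_i}H_{x_i}^2]\le V_1$, and averaging~\eqref{eq:H} over the $x_i$ gives $\sum_i\E\|\Delta_i\|_2^2\le2V_2$. So the second term of~\eqref{eq:split} has variance at most $4V_1/N+20V_2/N^2$. Adding~\eqref{eq:first} completes the proof.
\end{proof}

\section{Trading Entanglement for Copies}

Theorem~\ref{thm:main} follows from the next three statements.

\begin{theorem}\label{thm:lower}
Let $c\le q$ and $m=2^{q+c}$. There are two problems with $k_{q,c}=1$. The first consists of pure product states and has $k_\PPT\ge\sqrt m/3$. The second consists of two separable states and has $k_\PPT\ge m/9$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Every problem satisfies $k_\LOCC=\Oh\big(2^{q+\min\{q,c\}}\big)\cdot k_{q,c}$. For finite $c$, every product problem also satisfies $k_\LOCC=\Oh\big(2^c+2^{(q+c)/2}\big)\cdot k_{q,c}$.
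\end{theorem}

\begin{theorem}\label{thm:neg}
Suppose a product problem is solved by a $\PPT$ measurement, in particular by $\LOCC$, acting on $k$ copies and a fixed shared state $\chi$. Then $k_\PPT=\Oh(\|\chi^\Gamma\|_1)\cdot k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $k_\PPT\le k_\LOCC$, and $k_{q,c}$ does not increase with $c$. So Theorem~\ref{thm:lower}, applied with $\min\{q,c\}$ in place of $c$, gives all the lower bounds. Theorem~\ref{thm:upper} gives all the upper bounds except part (iii) for $c>q$. That case is Theorem~\ref{thm:neg}, since $\|\Phi^\Gamma\|_1=\|\swap/Q\|_1=2^q$.
\end{proof}

\subsection{Lower bound on the saving}

We first give the assisted protocol. Fix $c\le q$. Let each party's input space be $\C\ket\varnothing\oplus(\C^Q\otimes\C^Q)$, where the second summand has basis $\ket{a,b}$ with $a,b\in\{0,1\}^q$. Let $\mathcal V\subseteq\C^Q\otimes\C^Q$ be the subspace in which the last $q-c$ qubits of $b$ are in the state $\ket+$. It has dimension $2^{q+c}$.

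\begin{lemma}\label{lem:twoway}
There is a $(q,c)$-protocol with output $\pm1$ such that, for all unit vectors $\ket u,\ket v\in\mathcal V$, its mean output on one copy of
\[
\frac{\ket\varnothing+\ket u}{\sqrt2}\otimes\frac{\ket\varnothing+\ket v}{\sqrt2}
\]
is $\frac12\mathrm{Re}\langle u|v\rangle$.
\end{lemma}

\begin{proof}
For $x=(x_1,x_2)\in\{0,1\}^{2q}$, let $P_x=X^{x_1}Z^{x_2}$ be the corresponding Pauli operator. We define an instrument for each party. It acts on that party's input and half of $\Phi$, and returns a flag qubit and a $q$-qubit data register. Alice's Kraus operators $K_x$ and Bob's Kraus operators $L_y$ are
\begin{align*}
K_x\ket\varnothing\ket r&=Q^{-1}\ket0\ket r,&
K_x\ket{a,b}\ket r&=Q^{-1/2}\bra rP_x\ket a\,\ket1\ket b,\\
L_y\ket\varnothing\ket r&=Q^{-1}\ket0\ket r,&
L_y\ket{a,b}\ket r&=Q^{-1/2}\bra rP_y\ket b\,\ket1\ket a.
\end{align*}
On the first summand these produce a uniformly random outcome, and on the second they perform a Bell measurement. The flags of the two cases are orthogonal, so $\sum_xK_x^\dagger K_x=\sum_yL_y^\dagger L_y=\id$. The protocol is in Figure~\ref{fig:twoway}.

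\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: One copy of each state, and $q$ ebits.\\
\textbf{\emph{Output}}: A sign with mean $\frac12\mathrm{Re}\langle u|v\rangle$.
\begin{enumerate}
\item Alice applies $\{K_x\}$ and sends $x$.
\item Bob applies $\{L_y\}$, with outcome $y=(y_1,y_2)$. Controlled on his flag being $0$, he applies $P_x^\dagger$ to his data. He writes $y_1=(y',y'')$ with $y'\in\{0,1\}^c$, and sends $y'$.
\item Controlled on her flag being $0$, Alice applies $X^{(y',0)}$ to her data. She measures the data in the computational basis, with outcome $b$. She measures her flag with Pauli $X$ or Pauli $Y$, chosen uniformly. She sends $b$, her choice and her result.
\item Bob measures his data in the computational basis, with outcome $a$, and measures his flag with the same Pauli operator as Alice. He outputs the product of the two flag results and $\kappa=(-1)^{y_2\cdot(b\oplus(0,y''))}$.
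\end{enumerate}
\end{tcolorbox}
\caption{Teleporting in either direction with the same ebits.}\label{fig:twoway}
\end{figure}

Write $\ket u=\sum u_{ab}\ket{a,b}$ and $\ket v=\sum v_{ab}\ket{a,b}$. After $K_x\otimes L_y$, the flags $10$ arise only from the input term $\frac12\ket u\ket\varnothing$, and the flags $01$ only from $\frac12\ket\varnothing\ket v$. The corresponding unnormalized states of the data registers are
\[
\frac1{2Q^2}\sum_{a,b}u_{ab}\ket b\otimes P_x\ket a
\qquad\text{and}\qquad
\frac1{2Q^2}\sum_{a,b}v_{ab}\,P_y\ket b\otimes\ket a.
\]
Bob's correction removes $P_x$ from the first. Alice's correction turns $P_y$ in the second into
\[
X^{(0,y'')}Z^{y_2}=(-1)^{y_2\cdot(0,y'')}Z^{y_2}X^{(0,y'')},
\]
and $X^{(0,y'')}$ on the register $b$ fixes every vector of $\mathcal V$. So for the outcomes $(x,y,a,b)$, the unnormalized state of the two flags has amplitude $u_{ab}/(2Q^2)$ on $\ket{10}$ and $\kappa v_{ab}/(2Q^2)$ on $\ket{01}$.

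On average over Alice's choice, the product of the flag results has the mean of the operator $\frac12(X\otimes X+Y\otimes Y)=\ketbra{10}{01}+\ketbra{01}{10}$. The amplitudes on $\ket{00}$ and $\ket{11}$ therefore do not contribute. There are $Q^4$ pairs $(x,y)$, so the mean output is
\[
Q^4\sum_{a,b}\frac{2\,\mathrm{Re}(\overline{u_{ab}}\,v_{ab})}{4Q^4}=\frac12\mathrm{Re}\langle u|v\rangle.
\]
Bob sent only the $c$ bits of $y'$.
\end{proof}

Next we show that such states are hard without entanglement. Let $p_0,p_1,\dots,p_m$ be a probability distribution, and let $\lambda=(\sum_{\ell\ge1}p_\ell^2)^{1/2}$. For $\theta\in[0,2\pi)^m$ and $s=\pm1$, define
\begin{equation}\label{eq:states}
\ket{\psi_{\theta,s}}=\sqrt{p_0}\ket0+s\sum_{\ell=1}^m\sqrt{p_\ell}\,e^{\ii\theta_\ell}\ket\ell,
\qquad
\Omega_s^{(k)}=\E_\theta\big[\psi_{\theta,+}^{\otimes k}\otimes\psi_{\theta,s}^{\otimes k}\big],
\end{equation}
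where $\theta$ is uniform. Alice holds the first $k$ factors and Bob holds the rest.

\begin{lemma}\label{lem:hard}
Suppose a $\PPT$ measurement on $(\Omega_s^{(k)})^{\otimes T}$ outputs $s$ with probability at least $2/3$ for both signs. Then $k\sqrt T\,\lambda\ge1/6$.
\end{lemma}

\begin{proof}
The partial transpose of $\Omega_s^{(k)}$ is the state $\Xi_s=\E_\theta[\psi_{\theta,+}^{\otimes k}\otimes\psi_{-\theta,s}^{\otimes k}]$. The partially transposed effects form a measurement, so $\Xi_+^{\otimes T}$ and $\Xi_-^{\otimes T}$ have trace distance at least $1/3$.

For a string $g\in\{0,\dots,m\}^k$, let $p(g)=\prod_ip_{g_i}$, and let $n(g)\in\mathbb Z^m$ count the occurrences of each nonzero symbol. Then
\[
\ket{\psi_{\theta,+}}^{\otimes k}\ket{\psi_{-\theta,s}}^{\otimes k}
=\sum_{g,h}\sqrt{p(g)p(h)}\;s^{\sum_\ell n_\ell(h)}\,e^{\ii\theta\cdot(n(g)-n(h))}\ket{g,h}.
\]
Averaging over $\theta$ removes exactly the coherences between different values of $\delta=n(g)-n(h)$. Put $r(g,h)=\sum_\ell\min\{n_\ell(g),n_\ell(h)\}$. The difference $\sum_\ell n_\ell(h)-r(g,h)=\sum_\ell\max\{0,-\delta_\ell\}$ depends only on $\delta$. Hence
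\[
\ket{\xi_s}=\sum_{g,h}\sqrt{p(g)p(h)}\;s^{r(g,h)}\ket{g,h}\ket{n(g)-n(h)}
\]
is a purification of $\Xi_s$.

For independent random strings $g$ and $h$, the event $r\ne0$ means that they have a nonzero symbol in common. This has probability at most $k^2\lambda^2$. So $\gamma=\langle\xi_+|\xi_-\rangle=\E(-1)^r\ge1-2k^2\lambda^2$, and the trace distance is at most
\[
\sqrt{1-\gamma^{2T}}\le\sqrt{2T(1-\gamma)}\le2k\sqrt T\,\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $\ket0$ with $\ket\varnothing$, and $\ket1,\dots,\ket m$ with an orthonormal basis of $\mathcal V$. Take $p_0=1/2$ and $p_\ell=1/(2m)$ for $\ell\ge1$, so that $\lambda=1/(2\sqrt m)$. The first problem has $\Pi_s=\{\psi_{\theta,+}\otimes\psi_{\theta,s}\}_\theta$. The second has $\Pi_s=\{\Omega_s^{(1)}\}$. In both, Lemma~\ref{lem:twoway} gives mean output $s/2$ from one copy, so $k_{q,c}=1$.

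Lemma~\ref{lem:hard} with $T=1$ gives $k_\PPT\ge\sqrt m/3$ for the first problem. With $k=1$ it gives $k_\PPT\ge m/9$ for the second.
\end{proof}

\subsection{Upper bound on the saving}

\begin{lemma}\label{lem:guess}
Let $c$ be finite, and consider a $(q,c)$-protocol on $AB$ with output $\pm1$. There are an instrument $\{\mathcal I_x\}$ and observables $W_x$ such that, for every input $\omega$, the number $f$ in~\eqref{eq:V} is the mean output of the protocol, $V_1\le2^c$, and $V_2\le2^{q+c}$.
\end{lemma}

\begin{proof}
Pad the protocol so that Bob always sends exactly $c$ bits. The effect for transcript $x$ and output $\pm1$ has the form $A_x\otimes B_x^\pm$. Here $A_x$ acts on $AR_A$ and $B_x^\pm$ acts on $R_BB$, and each is obtained by composing that party's operations along $x$. Put $B_x=B_x^++B_x^-$. Then $B_x\preceq\id$ and $\sum_xA_x\otimes B_x=\id$.

For any $z\in\{0,1\}^c$, Alice can run her side of the protocol alone, pretending that Bob's successive bits are those of $z$. Thus the $A_x$ sum to $\id$ over the transcripts in which Bob sends $z$, and $\sum_xA_x=2^c\,\id$. So, with $S=R_B$, the maps
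\[
\mathcal I_x(\rho)=2^{-c}\,\Tr_{AR_A}\big[(A_x\otimes\id)(\rho\otimes\Phi)\big]
\]
form an instrument. Alice implements it by preparing $\Phi$ herself and guessing $z$ uniformly. Let $W_x=2^c(B_x^+-B_x^-)$. Then $f$ is the mean output.

Write $B_x^+-B_x^-=B_x^{1/2}CB_x^{1/2}$ with $C$ Hermitian and $\|C\|\le1$. Since $B_x\preceq\id$, this gives $W_x^2\preceq4^cB_x$. Therefore
\begin{align*}
V_1&\le2^c\sum_x\Tr[(A_x\otimes B_x)(\omega\otimes\Phi)]=2^c,\\
V_2&\le2^c\sum_x\Tr\Big[(A_x\otimes B_x)\Big(\omega\otimes\frac{\id_{R_A}}Q\otimes\id_{R_B}\Big)\Big]=2^cQ.
\end{align*}
The second line uses that the marginal of $\Phi$ on $R_A$ is $\id/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Treat a block of $k_{q,c}$ copies as one input. It is a product state if the problem is a product problem. By Chebyshev's inequality, it suffices to estimate the mean output of the assisted protocol without bias and with variance at most $1/27$.

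For finite $c$, Lemma~\ref{lem:guess} and Theorem~\ref{thm:est}(a) do this with $\Oh(2^{q+c})$ blocks. On product inputs, Theorem~\ref{thm:est}(b) does it with $\Oh(2^c+2^{(q+c)/2})$ blocks.

It remains to give the bound $\Oh(4^q)$ for every $c$, which is the usual quasiprobability argument. By~\cite{VT}, $\Phi=Q\chi_+-(Q-1)\chi_-$ for some separable states $\chi_\pm$. The parties prepare $\chi_+$ with probability $Q/(2Q-1)$ and $\chi_-$ otherwise, and use it in place of $\Phi$. They multiply the output by $\pm(2Q-1)$ accordingly. This estimate is unbiased and has variance at most $(2Q-1)^2$ per block.
\end{proof}

\subsection{Unlimited feedback and $\PPT$ measurements}

If $\|W\|\le1$ and $\|W^\Gamma\|\le N$, then $W/N$ defines a $\PPT$ measurement. Repeating it takes about $N^2$ copies to reach constant bias. On product inputs, $N$ copies suffice.

\begin{lemma}\label{lem:grid}
Let $N\ge1$ be an integer, and let $W$ be Hermitian on $AB$ with $\|W\|\le1$ and $\|W^\Gamma\|\le N$. There is a $\PPT$ measurement with outcomes $\pm1$ whose mean on $\rho^{\otimes N}\otimes\sigma^{\otimes N}$ is within $4/N$ of $\frac12\sin f$ for all $\rho,\sigma$, where $f=\Tr[W(\rho\otimes\sigma)]$.
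\end{lemma}

\begin{proof}
Let $G=\id+\ii W/N^2$, and let $G_{ij}$ denote $G$ acting on Alice's copy $i$ and Bob's copy $j$. Define
\[
U=(G_{11}\cdots G_{1N})(G_{21}\cdots G_{2N})\cdots(G_{N1}\cdots G_{NN}).
\]
Expand each gate as a sum of tensor products. In each resulting term, the factors on Alice's copy $i$ appear in the order $j=1,\dots,N$, and those on Bob's copy $j$ in the order $i=1,\dots,N$. Transposing Bob's systems reverses the second order and keeps the first. Hence
\[
U^\Gamma=(G^\Gamma_{N1}\cdots G^\Gamma_{NN})\cdots(G^\Gamma_{21}\cdots G^\Gamma_{2N})(G^\Gamma_{11}\cdots G^\Gamma_{1N}).
\]
Both $W$ and $W^\Gamma$ are Hermitian with norm at most $N$, so $\|G\|^2$ and $\|G^\Gamma\|^2$ are at most $1+N^{-2}$. It follows that $\|U\|,\|U^\Gamma\|\le\sqrt e<2$. Thus $X=(U-U^\dagger)/(4\ii)$ defines a $\PPT$ measurement.

To compute its mean, expand $U=\sum_{F\subseteq[N]^2}(\ii/N^2)^{|F|}W_F$, where $W_F$ is the ordered product of the $W_{ij}$ with $(i,j)\in F$. If no two cells of $F$ share a row or a column, then $W_F$ has expectation $f^{|F|}$ in $\rho^{\otimes N}\otimes\sigma^{\otimes N}$. Otherwise its expectation differs from $f^{|F|}$ by at most $2$. The number of sets of size $\ell$ of the second kind is at most $\frac{N^{2\ell}}{\ell!}\binom\ell2\frac2N$. Therefore
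\[
\Big|\Tr[U(\rho^{\otimes N}\otimes\sigma^{\otimes N})]-(1+\ii f/N^2)^{N^2}\Big|\le\frac2N\sum_{\ell\ge2}\frac{\ell(\ell-1)}{\ell!}=\frac{2e}N.
\]
A telescoping sum and $|1+\ii t-e^{\ii t}|\le t^2/2$ give $|(1+\ii f/N^2)^{N^2}-e^{\ii f}|\le N^{-2}$. The mean of $X$ is half the imaginary part of the expectation of $U$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Treat $k$ copies as one block. Let the assisted measurement be $(\id\pm X_0)/2$, and put $W=\Tr_{R_AR_B}[X_0(\id\otimes\chi)]$. Then $\|W\|\le1$. Also $W^\Gamma=\Tr_{R_AR_B}[X_0^\Gamma(\id\otimes\chi^\Gamma)]$, so the spectral decomposition of $\chi^\Gamma$ gives $\|W^\Gamma\|\le\|\chi^\Gamma\|_1$.

On a block from $\Pi_s$, the expectation $f$ of $W$ satisfies $1/3\le sf\le1$. Apply Lemma~\ref{lem:grid} with $N=\max\{100,\lceil\|\chi^\Gamma\|_1\rceil\}$. Then $s$ times the mean outcome is at least $\frac12\sin\frac13-\frac4{100}>0.1$. A majority vote over a constant number of repetitions solves the problem.
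\end{proof}

\section{Generalized Inner Product Estimation}

Finally, we return to the second task of~\cite{AS}. For a matrix $M$, let $M_{>t}$ be obtained by setting to zero all singular values that are at most $t$.

\begin{corollary}\label{cor:gdipe}
Let $M\in\C^{d\times d}$ with $d\ge2$ and $\|M\|=1$, and let $0<\eps\le1/10$. The number of copies needed to estimate $|\langle\phi|M|\psi\rangle|^2$ to error $\eps$ by $\LOCC$, with probability at least $2/3$, is
\[
\Omega\Big(\frac1{\eps^2}+\frac{\|M_{>4\eps}\|_2}\eps\Big)
\qquad\text{and}\qquad
\Oh\Big(\frac1{\eps^2}+\frac{\|M_{>\eps/4}\|_2}\eps\Big).
\]
\end{corollary}

For Hermitian $M$ the upper bound is in~\cite{AS}. The general lower bound there has $\sqrt\eps$ in the second denominator.

\begin{proof}
Replacing $M$ by $M'=M_{>\eps/4}$ changes the quantity by at most $\eps/2$. The new quantity is the expectation of the Hermitian operator $W=(M'^\dagger\otimes M')\swap$ in $\psi\otimes\phi$. Since $W^2=M'^\dagger M'\otimes M'M'^\dagger$, we have $\|\Tr_A[W^2]\|\le\|M'\|_2^2$. Theorem~\ref{thm:obs} gives the upper bound.

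For the lower bound, local unitaries reduce to the case $M=\mathrm{diag}(\mu_0,\mu_1,\dots)$ with $1=\mu_0\ge\mu_1\ge\dots\ge0$. Take $\ket\phi=\ket0$ and $\ket\psi=\sqrt{1/2\pm2\eps}\ket0+\sqrt{1/2\mp2\eps}\ket1$, as in~\cite{ALL,AS}. The two values differ by $4\eps$ and the two states have fidelity $1-16\eps^2$, so $\Omega(1/\eps^2)$ copies are needed.

Now let $\mu_1,\dots,\mu_m$ be the singular values after $\mu_0$ that exceed $4\eps$, and let $\nu^2=\sum_{\ell=1}^m\mu_\ell^2$. Suppose $m\ge1$. In~\eqref{eq:states} take $p_\ell=2\eps\mu_\ell/\nu^2$ for $1\le\ell\le m$. Since $\mu_\ell\le\mu_\ell^2/(4\eps)$, these sum to at most $1/2$, so $p_0\ge1/2$. Also $\lambda=2\eps/\nu$, and
\[
|\langle\psi_{\theta,s}|M|\psi_{\theta,+}\rangle|^2=(p_0+2s\eps)^2.
\]
The values for $s=\pm1$ differ by $8\eps p_0\ge4\eps$, so an estimate with error $\eps$ determines $s$. Lemma~\ref{lem:hard} shows that this takes at least $\nu/(12\eps)$ copies. As $\|M_{>4\eps}\|_2\le1+\nu$, also when $m=0$, the two bounds together prove the claim.
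\end{proof}

\begin{thebibliography}{GMRSW25}
\small

\bibitem[ALL22]{ALL} A.~Anshu, Z.~Landau, and Y.~Liu. Distributed quantum inner product estimation. STOC 2022. arXiv:2111.03273.

\bibitem[AS24]{AS} S.~Arunachalam and L.~Schatzki. Distributed inner product estimation with limited quantum communication. arXiv:2410.12684.

\bibitem[BCWW01]{BCWW} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.} 87, 167902, 2001.

\bibitem[BK02]{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2097, 2002.

\bibitem[CF26]{Readout} Classical feedback enables quadratic savings in distributed quantum readout. Preprint, arXiv:2612.45976.

\bibitem[DD18]{DD} F.~Del Santo and B.~Daki\'c. Two-way communication with a single quantum particle. \emph{Phys. Rev. Lett.} 120, 060503, 2018.

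\bibitem[DLT02]{DLT} D.~DiVincenzo, D.~Leung, and B.~Terhal. Quantum data hiding. \emph{IEEE Trans. Inf. Theory} 48, 580, 2002.

\bibitem[DSW26]{DSW} M.~Doosti, R.~Sweke, and C.~Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.

\bibitem[GFAB16]{GFAB} P.~A.~Gu\'erin, A.~Feix, M.~Ara\'ujo, and \v C.~Brukner. Exponential communication complexity advantage from quantum superposition of the direction of communication. \emph{Phys. Rev. Lett.} 117, 100502, 2016.

\bibitem[GHYZ24]{GHYZ} W.~Gong, J.~Haferkamp, Q.~Ye, and Z.~Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712.

\bibitem[GJC12]{GJC} D.~Gottesman, T.~Jennewein, and S.~Croke. Longer-baseline telescopes using quantum repeaters. \emph{Phys. Rev. Lett.} 109, 070503, 2012.

\bibitem[GMRSW25]{GMRSW} P.~Gopalan, R.~Meka, P.~Raghavendra, M.~Singhal, and A.~Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

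\bibitem[GPSTW26]{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781.

\bibitem[HKP20]{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 1050, 2020.

\bibitem[HL24]{HL} A.~W.~Harrow and A.~Lowe. Optimal quantum circuit cuts with application to clustered Hamiltonian simulation. arXiv:2403.01018.

\bibitem[JHL26]{JHL} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.

\bibitem[KBDL19]{KBDL} E.~Khabiboulline, J.~Borregaard, K.~De Greve, and M.~Lukin. Optical interferometry with quantum networks. \emph{Phys. Rev. Lett.} 123, 070504, 2019.

\bibitem[MLW25]{MLW} H.~K.~Mishra, L.~Lami, and M.~M.~Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. arXiv:2505.20447.

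\bibitem[PHOW20]{PHOW} T.~Peng, A.~W.~Harrow, M.~Ozols, and X.~Wu. Simulating large quantum circuits on a small quantum computer. \emph{Phys. Rev. Lett.} 125, 150504, 2020.

\bibitem[PS24]{PS} C.~Piveteau and D.~Sutter. Circuit knitting with classical communication. \emph{IEEE Trans. Inf. Theory} 70, 2024.

\bibitem[VT99]{VT} G.~Vidal and R.~Tarrach. Robustness of entanglement. \emph{Phys. Rev. A} 59, 141, 1999.

\end{thebibliography}

\end{document}
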